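# On the Adversarial Robustness of Randomly Initialized Multi-Kernel $k$-Means without an Eigengap

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-kernel $k$-means learns how to weight several base kernels, and an attacker who perturbs the data also perturbs these weights. The existing guarantee for its reduced gradient solver, MKKM-RG, requires an eigengap for every kernel mixture. We remove this requirement by randomizing the initial weights. Suppose that the clean and attacked kernels are positive semi-definite with normalized trace at most one, and that the step size is below $1/5$. From a uniformly random start, the worst attack of size $\epsilon$ moves the weights by $O(\sqrt\epsilon)$ in expectation, even if the attacker sees the start. With an eigengap $c$, the bound becomes $O(\min\{\sqrt\epsilon,\epsilon/\sqrt c\})$. The constant is independent of the numbers of samples and clusters, and the rate is optimal among bounds with this property. The constant is polynomial in the number of kernels and exponential in the number of iterations, and exponential growth is unavoidable in the worst case. After almost every ridge shift of the kernels and from almost every start, we also obtain a gap-free bound that is linear in $\epsilon$ and uniform over all iterations, with an instance-dependent constant.

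## 1. Introduction

Multi-kernel clustering (MKC) fuses several base kernels with learned weights and clusters the leading eigenvectors of the result. Its robustness therefore depends on how far an attacker can move the weights. Yu et al. (2025) studied this question for multi-kernel $k$-means (MKKM) solved by the reduced gradient method (MKKM-RG). Their Theorem 6.3 states that clean and attacked runs with a common initialization satisfy

$$\|\gamma-\tilde\gamma\|_\infty\precsim\max_p\|\mathbf N_p\|,\tag{1}$$

where $\mathbf N_p$ is the noise added to the $p$-th kernel matrix and $\|\cdot\|$ is the spectral norm.

This guarantee has three limitations. It assumes a gap $c>0$ between the $k$-th and $(k+1)$-th eigenvalues of every kernel mixture. Its proof loses a gap-dependent factor at each iteration, which $\precsim$ conceals. Finally, the noise is not normalized by the sample size, so (1) says nothing once a single kernel entry changes by a constant.

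We ask: *are the kernel weights stable when there is no eigengap?* Two obstacles arise. 1) The gradient can jump where eigenvalues cross, so the runs cannot be compared by a Lipschitz recursion. 2) The objective is not convex, so nearby runs can approach different minima.

**Our Work.** We bound the volume of the set of initializations that an attacker can steer to a given location. This shows that few initializations are vulnerable. For trace-normalized kernels and a constant step size $\eta<1/5$, our contributions are as follows.

- **No eigengap (Theorem 5.2).** From a uniform start, the expected worst-case displacement after $T$ steps is $O(\sqrt\epsilon)$, and it is $O(\epsilon/\sqrt c)$ when a gap exists. Here $\epsilon\le\max_p\|\mathbf N_p\|$ is a normalized attack size. Replacing $s$ of the $N$ samples arbitrarily gives $O(\sqrt{s/N})$. The constants depend only on $\eta$, $T$ and the number of kernels.
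- **No eigengap and no horizon (Theorem 5.3).** For almost every ridge shift and almost every start, (1) holds with one instance-dependent constant for all $T$.
- **Every start (Theorem 5.4).** Under the original eigengap assumption, we strengthen (1) to an explicit $\ell_1$ bound in terms of $\epsilon$.
- **Lower bounds (Theorem 5.5).** With two kernels, the rate $\min\{\sqrt\epsilon,\epsilon/\sqrt c\}$ is attained when the number of clusters may grow. Without a gap, no vanishing bound holds for every start. With a gap, the constant in (1) can be as large as $(1+\eta/(16c))^T-1$.

## 2. Background and Related Work

### 2.1. Multi-Kernel Clustering

There are $N$ samples, $k<N$ clusters and $m\ge2$ kernel matrices $\mathbf K_p$. Put $A_p=\mathbf K_p/N$. We call the tuple $(A_p)$ *normalized* if $A_p\succeq0$ and $\operatorname{Tr}A_p\le1$ for all $p$. This holds whenever the kernel functions are bounded by one, and the same trace bound is used in Eq. (22) of Yu et al. (2025).

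Let $\Delta$ be the probability simplex in $\mathbb R^m$. As in the analysis of Yu et al., the fused kernel is $A_\gamma=\sum_p\gamma_p^2A_p$. MKKM (Huang et al., 2012) minimizes over $\gamma\in\Delta$ the function

$$f(\gamma)=\min_P\sum_p\gamma_p^2\,\tau_p(P),\qquad\tau_p(P)=\operatorname{Tr}\big(A_p(I-P)\big)\in[0,1],\tag{2}$$

where $P$ ranges over orthogonal projections of rank $k$. We call the minimizers *leading projections* of $A_\gamma$, and we call the $\tau_p$ *residuals*.

Set $d=m-1$ and $h=\eta/d$, and take the last kernel as the pivot of the reduced gradient method (Rakotomamonjy et al., 2008). We identify $\gamma$ with $x=(\gamma_1,\dots,\gamma_d)$, which lies in $\Omega=\{x\ge0:\sum_px_p\le1\}$. One step of MKKM-RG picks a leading projection, breaking ties arbitrarily, and sets

$$x^+=x-hg,\qquad g_p=2\gamma_p\tau_p-2\gamma_m\tau_m\quad(p\le d).\tag{3}$$

Equivalently, $\gamma^+=M(\tau)\gamma$. The matrix $M(\tau)$ moves a fraction $2h\tau_p$ of weight $p$ to weight $m$, and a fraction $2h\tau_m$ of weight $m$ to each other weight. For $\eta\le1/2$ and $\tau\in[0,1]^m$, it is column-stochastic. The iterates thus stay in $\Delta$, and no clipping is needed.

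### 2.2. Stability of Kernel Weights

The closest result is (1). Liang et al. (2023) proved consistency of the weights of the related method SimpleMKKM under an eigengap. Liang et al. (2025) approximated learned weights using small core kernels. Lin et al. (2026) obtained entrywise eigenvector bounds for multi-kernel spectral clustering. We know of no earlier gap-free bound for the iterates of MKKM-RG.

### 2.3. Nonsmooth Gradient Dynamics

Gradient descent can be unstable on nonconvex objectives (Charles & Papailiopoulos, 2018). Our positive results draw on three lines of work.

First, one-sided Lipschitz vector fields have Lipschitz backward flows and forward flows defined almost everywhere (Bouchut et al., 2005; Lions & Seeger, 2023). Carlier et al. (2024) bounded the average local oscillation of the subdifferential of a convex function, which is a one-step analogue of our Lemma A.6.

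Second, Aishwarya & Li (2024) computed how Gaussian-smoothed entropy changes along a motion of points. We use their divergence identity, extended to approximately monotone steps.

Third, the proof of Theorem 5.3 adapts generic nondegeneracy in semialgebraic optimization (Drusvyatskiy et al., 2016; Davis et al., 2021) and almost-sure avoidance of saddle points (Lee et al., 2016).

## 3. Threat Model

**Attacker's Knowledge and Abilities.** The attacker knows the kernels, the algorithm and the realized initialization, and controls all tie-breaking. An *attack* is a normalized tuple $\tilde A_p=A_p+E_p$, where $E_p=\mathbf N_p/N$. Its *size* is

$$\max_p\ \max\big\{|\operatorname{Tr}E_p|,\ \|E_p\|_{(2k)}\big\},$$

where $\|\cdot\|_{(2k)}$ is the sum of the $\min\{2k,N\}$ largest singular values. The size is at most $\max_p\|\mathbf N_p\|$. If the traces are preserved, as they are when the inputs of Gaussian kernels are perturbed, it is at most $(2k/N)\max_p\|\mathbf N_p\|$.

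**Defender's Knowledge and Abilities.** The defender runs (3) with a constant step size and knows nothing about the attack. The defender may draw the initialization $\gamma^{(0)}$ at random. In Theorem 5.3, the defender also adds a ridge to each kernel.

**Attacker's Goals.** The attacker maximizes the displacement of the weights after $T$ steps. We write

$$D_T(\gamma^{(0)},\epsilon)=\sup\|\gamma^{(T)}-\tilde\gamma^{(T)}\|_1,$$

with the supremum over attacks of size at most $\epsilon$ and over tie-breaking in both runs. Both runs start at $\gamma^{(0)}$.

## 4. Methodology

### 4.1. Overview

The objective (2) is a minimum of quadratics with bounded curvature. Its kinks can push trajectories apart abruptly, but they cannot push them together. Consequently, only a small volume of initializations can be steered into any small ball.

An initialization with a large displacement can be steered into many balls, once its reachable set is enlarged to a connected set. Counting pairs of an initialization and a reachable location in two ways then bounds the mean displacement.

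### 4.2. Admissible Steps

**Definition 4.1.** For $\zeta\ge0$, a vector $\tau\in[0,1]^m$ is *$\zeta$-admissible* at $\gamma$ if, for all $\gamma'\in\Delta$,

$$f(\gamma')\le f(\gamma)+2\sum_p\gamma_p\tau_p(\gamma'_p-\gamma_p)+\tfrac54\|\gamma'-\gamma\|_2^2+\zeta.\tag{4}$$

A *$\zeta$-path* is a sequence of steps (3) that uses a $\zeta$-admissible vector at each step. The set of endpoints of $T$-step $\zeta$-paths from $x$ is denoted by $R_T(x)$.

Only the clean objective appears in (4). We will show that clean and attacked runs are both $\zeta$-paths for a small $\zeta$, and then bound the mean diameter of $R_T(x)$.

## 5. Theoretical Analysis

All clean tuples below are normalized. The following is Assumption 6.2 of Yu et al. (2025), read on the simplex. We use it only where stated.

**Assumption 5.1.** The clean kernels satisfy $\lambda_k(A_\gamma)-\lambda_{k+1}(A_\gamma)\ge c>0$ for all $\gamma\in\Delta$.

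Evaluating at equal weights shows that $c\le1/(mk)\le1/2$.

**Theorem 5.2.** *Let $0<\eta<1/5$ and $T\ge1$, let $\gamma^{(0)}$ be uniform on $\Delta$, and put*

$$C=\sqrt{\eta T}\,\big(105\,m\,(1-5\eta)^{-T}+6\,m^{5/2}\big).$$

*(i) With no spectral assumption, for every $\epsilon>0$,*

$$\mathbb E\,D_T(\gamma^{(0)},\epsilon)\le2C\sqrt\epsilon.$$

*(ii) Under Assumption 5.1,*

$$\mathbb E\,D_T(\gamma^{(0)},\epsilon)\le3C\min\{\sqrt\epsilon,\ \epsilon/\sqrt c\}.$$

*(iii) Suppose that the kernel functions have feature maps of norm at most one. Let the attacker change at most $s$ samples, moving each by at most $\delta$ in every feature space. With no spectral assumption, the expected supremum of $\|\gamma^{(T)}-\tilde\gamma^{(T)}\|_1$ over these attacks is at most $2C\sqrt{s\min\{1,\delta\}/N}$.*

The proof dominates each supremum by a Borel function, so the expectations may be read as outer expectations. If the initial density is at most $b$ times the uniform density, the bounds are multiplied by $b$.

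For trace-preserving attacks with $\nu=\max_p\|\mathbf N_p\|$, part (i) gives the rate $\sqrt{2k\nu/N}$. This is smaller than the rate $\nu$ in (1) whenever $\nu>2k/N$, although no gap is assumed. Part (iii) quantifies the roles of both the number and the magnitude of the perturbations.

The next theorem recovers a linear rate and removes the horizon. A ridge changes neither the eigenvectors nor the eigengaps of $A_\gamma$, so it cannot create the missing gap.

**Theorem 5.3.** *Let $0<\eta<1/5$, and let $A_p^0\succeq0$ be arbitrary matrices with $\operatorname{Tr}A_p^0<1$. For Lebesgue-almost every $b\in(0,\infty)^m$ such that $A_p=A_p^0+b_pI$ is normalized, the following holds. For almost every $\gamma^{(0)}\in\Delta$, there is a finite $C'$ such that*

$$\sup_{T\ge1}D_T(\gamma^{(0)},\epsilon)\le C'\epsilon\qquad\text{for all }\epsilon>0.$$

*The constant $C'$ may depend on the clean kernels, $k$, $\eta$ and $\gamma^{(0)}$.*

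For a prescribed initialization, we obtain an explicit strengthening of (1).

**Theorem 5.4.** *Under Assumption 5.1, for $0<\eta\le1/2$ and every $\gamma^{(0)}\in\Delta$,*

$$D_T(\gamma^{(0)},\epsilon)\le\big((1+8\eta/c)^T-1\big)\,\epsilon.$$

**Theorem 5.5.** *Let $m=2$ and $0<\eta<1/5$, and write $\gamma^\circ=(1/2,1/2)$. Expectations are over uniform initializations.*

*(a) Fix $T\ge1$. For all sufficiently small $c,\epsilon>0$, there are kernels satisfying Assumption 5.1, with $N=2k$ and $k=\lfloor(8\max\{c,\epsilon\})^{-1/2}\rfloor$, such that*

$$\mathbb E\,D_T(\gamma^{(0)},\epsilon)\ge\tfrac1{120}\,\eta(1-4\eta)^T\min\{\sqrt\epsilon,\ \epsilon/\sqrt c\}.$$

*(b) There is a pair of kernels with $N=2$, $k=1$ and traces below one with two properties. First, $D_T(\gamma^\circ,\epsilon)\ge\eta/2$ for all $T\ge1$ and $\epsilon>0$. Second, if $\epsilon=(1-\eta)^n\le1/4$, then $D_{2n}(\gamma^{(0)},\epsilon)\ge2/3$ whenever $\gamma_1^{(0)}<1/2$.*

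*(c) For $0<c\le1/32$, there are kernels with $N=2$ and $k=1$ satisfying Assumption 5.1 such that, for every $T$,*

$$\liminf_{\epsilon\to0}\frac{D_T(\gamma^\circ,\epsilon)}{\epsilon}\ge2\Big(\big(1+\tfrac{\eta}{16c}\big)^T-1\Big).$$

Part (a) shows that the rates in Theorem 5.2(i) and (ii) are optimal among bounds independent of $N$ and $k$.

Part (b) shows that a gap-free bound cannot hold for every start. It also shows that the constant in Theorem 5.2(i) must be at least $\frac13(1-\eta)^{-T/4}$ for large even $T$, and that Theorem 5.3 can fail without the ridge.

Part (c) matches Theorem 5.4 up to the numerical factor multiplying $\eta/c$. Its attack satisfies $\max_p\|\mathbf N_p\|=\epsilon$, so the constant in (1) necessarily grows in this way. Random initialization thus takes the gap out of the exponential and leaves only the factor $c^{-1/2}$.

## 6. Conclusion

Random initialization can replace the eigengap in the stability analysis of MKKM-RG, and we determined the optimal rate among bounds independent of $N$ and $k$. For generic ridge shifts, stability is linear and holds for all time.

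Our results concern the weights under a constant step size, and they do not certify cluster labels. We do not claim that the dependence on $m$ or the factor $5$ in Theorem 5.2 is optimal. The best rate for fixed $k$ and a quantitative form of Theorem 5.3 remain open.

## A. Theoretical Analysis

We write $|a|$ for the Euclidean norm of a vector and $\operatorname{vol}$ for Lebesgue measure in $\mathbb R^d$. Tildes mark attacked quantities. Put $L=I_d+\mathbf 1\mathbf 1^\top$, so that $\|L\|=d+1$ and $\operatorname{Tr}L=2d$. For $a=x-x'$,

$$\|\gamma-\gamma'\|_2^2=a^\top La,\qquad\|\gamma-\gamma'\|_1\le2\sqrt d\,|a|.$$

An attack of size at most $\epsilon$ satisfies, for every projection $P$ of rank $k$ and every $\gamma\in\Delta$,

$$|\tilde\tau_p(P)-\tau_p(P)|\le2\epsilon,\qquad\|\tilde A_\gamma-A_\gamma\|_{(2k)}\le\epsilon.\tag{5}$$

### A.1. Proof of Theorem 5.2

The first lemma is a form of the curvature inequality of Vu et al. (2013).

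**Lemma A.1.** *Let $A$ and $E$ be symmetric, with $\lambda_k(A)-\lambda_{k+1}(A)\ge c>0$. If $P$ and $\tilde P$ are leading projections of $A$ and $A+E$, then*

$$\|P-\tilde P\|\le\|E\|_{(2k)}/c,\qquad\operatorname{Tr}A(P-\tilde P)\le\|E\|_{(2k)}^2/c.$$

*Proof.* The number $\operatorname{Tr}P(I-\tilde P)=\operatorname{Tr}(I-P)\tilde P$ is the sum of the squared sines of the principal angles. It is therefore at least $\|P-\tilde P\|^2$, and

$$\operatorname{Tr}A(P-\tilde P)\ge\lambda_k\operatorname{Tr}P(I-\tilde P)-\lambda_{k+1}\operatorname{Tr}(I-P)\tilde P\ge c\|P-\tilde P\|^2.$$

Since $\tilde P$ is optimal for $A+E$ and $P-\tilde P$ has rank at most $2k$,

$$\operatorname{Tr}A(P-\tilde P)\le\operatorname{Tr}E(\tilde P-P)\le\|E\|_{(2k)}\|P-\tilde P\|.$$

Both claims follow. $\square$

**Lemma A.2.** *Clean residuals are $0$-admissible. Attacked residuals are $\zeta$-admissible with*

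- *$\zeta=4\epsilon$ for attacks of size at most $\epsilon$;*
- *$\zeta=9\epsilon^2/c$ for such attacks under Assumption 5.1;*
- *$\zeta=4s\min\{1,\delta\}/N$ for the attacks in Theorem 5.2(iii).*

*Proof.* Put $w=\gamma'-\gamma$. For $\tau\in[0,1]^m$,

$$\sum_p\tau_p\gamma_p'^2\le\sum_p\tau_p\gamma_p^2+2\sum_p\gamma_p\tau_pw_p+|w|^2.\tag{6}$$

Suppose that $\sup_\Delta|f-\tilde f|\le\xi$, and let $\tilde\tau$ be the attacked residuals at $\gamma$. Then

$$f(\gamma')\le\xi+\sum_p\tilde\tau_p\gamma_p'^2,\qquad\sum_p\tilde\tau_p\gamma_p^2=\tilde f(\gamma)\le f(\gamma)+\xi.$$

By (6), $\tilde\tau$ is $2\xi$-admissible. The clean case has $\xi=0$, and (5) gives $\xi=2\epsilon$ for attacks of size at most $\epsilon$.

For attacks on samples, let $\varphi_p(i)$ be the $p$-th feature vector of sample $i$, and put $\varphi_\gamma(i)=(\gamma_p\varphi_p(i))_p$. By the Eckart–Young theorem,

$$f(\gamma)=\frac1N\min_{\dim V\le k}\sum_i\operatorname{dist}(\varphi_\gamma(i),V)^2,$$

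where $V$ ranges over linear subspaces. Each distance lies in $[0,1]$ and changes by at most $\delta$. Only $s$ of them change, so we may take $\xi=s\min\{1,2\delta\}/N$.

Under Assumption 5.1, let $\tilde P$ be the attacked leading projection at $\gamma$, and let $\tau'=\tau(\tilde P)$ be its clean residuals. Lemma A.1 gives $\sum_p\tau'_p\gamma_p^2\le f(\gamma)+\epsilon^2/c$. Also $f(\gamma')\le\sum_p\tau'_p\gamma_p'^2$. Apply (6) to $\tau'$. By (5), replacing $\tau'$ with $\tilde\tau$ in the linear term costs at most

$$4\epsilon|w|\le\tfrac14|w|^2+16\epsilon^2.$$

Finally, $\epsilon^2/c+16\epsilon^2\le9\epsilon^2/c$ because $c\le1/2$. $\square$

**Lemma A.3.** *The set $\{(x,y):y\in R_T(x)\}$ is compact, and each $R_T(x)$ is a nonempty connected subset of $\Omega$. With $S=\frac52hL$, any two $\zeta$-admissible steps $x\to x+v$ and $x'\to x'+v'$ satisfy*

$$\langle v-v',x-x'\rangle\ge-(x-x')^\top S(x-x')-2h\zeta.\tag{7}$$

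*Proof.* Condition (4) is closed in $(\gamma,\tau)$ and convex in $\tau$, and the step (3) is linear in $\tau$. Hence the one-step relation has a compact graph and nonempty convex values. The set of all $T$-step paths is then compact.

Suppose that $R_t(x)$ is connected and that $R_{t+1}(x)$ is a disjoint union of two nonempty closed sets. The successors of each point of $R_t(x)$ lie entirely in one of them. This partitions $R_t(x)$ into two nonempty sets, which are closed because the graph is compact. This is a contradiction, so connectedness follows by induction.

The linear term in (4) equals $\langle g,x'-x\rangle$. Adding (4) for the two points gives

$$\langle g-g',x-x'\rangle\le\tfrac52(x-x')^\top L(x-x')+2\zeta.$$

Multiplying by $-h$ gives (7). $\square$

Let $\operatorname{Ent}$ denote differential entropy. Let $Z$ be a standard Gaussian vector independent of all other variables. Identity (8) below is the one used by Aishwarya & Li (2024).

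**Lemma A.4.** *Let $0\preceq S\prec I$, $\alpha\ge0$ and $\sigma>0$. Let $(Y,V)$ be a bounded random vector such that any two of its values satisfy*

$$\langle v-v',y-y'\rangle\ge-(y-y')^\top S(y-y')-\alpha.$$

*Then*

$$\operatorname{Ent}(Y+V+\sigma Z)\ge\operatorname{Ent}(Y+\sigma Z)+\log\det(I-S)-\frac{\alpha}{2\sigma^2}.$$

*Proof.* For $u\in[0,1]$, put $Y_u=Y+uV$ and $O_u=Y_u+\sigma Z$. Let $p_u$ be the density of $O_u$, and put $F_u(z)=\mathbb E[V\mid O_u=z]$. Differentiating the Gaussian density gives

$$\partial_up_u=-\operatorname{div}(p_uF_u),\qquad\operatorname{div}F_u(z)=\sigma^{-2}\operatorname{Tr}\operatorname{Cov}(V,Y_u\mid O_u=z).$$

Let $(Y',V')$ be a copy of $(Y,V)$ that is conditionally independent and identically distributed given $O_u$. Two integrations by parts yield

$$\frac{d}{du}\operatorname{Ent}(O_u)=\int p_u\operatorname{div}F_u=\frac1{2\sigma^2}\,\mathbb E\langle V-V',Y_u-Y'_u\rangle.\tag{8}$$

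These operations are justified because $F_u$ and its divergence are bounded, $p_u$ has Gaussian tails, and $|\log p_u|$ grows at most quadratically.

Write $a=Y-Y'$ and $V-V'=-Sa+w$, so that $\langle w,a\rangle\ge-\alpha$. Put $a_u=Y_u-Y_u'$ and $B_u=(I-uS)^{-1}$. Then

$$B_ua_u=a+uB_uw,\qquad V-V'=-SB_ua_u+B_uw.$$

It follows that

$$\langle V-V',a_u\rangle=-a_u^\top SB_ua_u+\langle w,a\rangle+u\,w^\top B_uw\ge-a_u^\top SB_ua_u-\alpha.$$

The conditional mean estimates $Y_u$ at least as well as $O_u$ does, so

$$\mathbb E\,a_ua_u^\top=2\,\mathbb E\operatorname{Cov}(Y_u\mid O_u)\preceq2\sigma^2I.$$

Since $SB_u\succeq0$, the derivative in (8) is at least $-\operatorname{Tr}(SB_u)-\alpha/(2\sigma^2)$. Integrating and using $\int_0^1\operatorname{Tr}(SB_u)\,du=-\log\det(I-S)$ proves the claim. $\square$

For the rest of this subsection, let $\zeta>0$, $G=(1-5\eta)^{-T}$ and $\rho=\sqrt{2d\eta T\zeta}$.

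**Lemma A.5.** *For every $z\in\mathbb R^d$, the set $U(z)=\{x\in\Omega:\operatorname{dist}(z,R_T(x))\le\rho\}$ satisfies*

$$\operatorname{vol}U(z)\le e\,G\,(2\pi e/d)^{d/2}\rho^d.$$

*Proof.* Assume that $U(z)$ has positive volume, and let $X_0$ be uniform on it. Let $(X_0,\dots,X_T)$ be the lexicographically smallest $\zeta$-path from $X_0$ with $|X_T-z|\le\rho$. These paths form a compact set, so the selection is Borel.

For $S=\frac52hL$, we have $\operatorname{Tr}S=5\eta<1$. Hence $S\prec I$ and $\det(I-S)\ge1-5\eta$. Put $\sigma=\rho/d$, so that $\sigma^2=2Th\zeta$. By (7), Lemma A.4 applies to every step with $\alpha=2h\zeta$. Summing over the steps gives

$$\log\operatorname{vol}U(z)=\operatorname{Ent}(X_0)\le\operatorname{Ent}(X_0+\sigma Z)\le\operatorname{Ent}(X_T+\sigma Z)+\log G+\tfrac12.$$

Moreover, $\mathbb E|X_T+\sigma Z-z|^2\le\rho^2(1+1/d)$. The Gaussian maximizes entropy for a given second moment, so

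$$\operatorname{Ent}(X_T+\sigma Z)\le\frac d2\log\frac{2\pi e\rho^2(1+1/d)}{d}\le\frac d2\log\frac{2\pi e\rho^2}{d}+\frac12.\qquad\square$$

**Lemma A.6.** *If $x$ is uniform on $\Omega$, the $\ell_1$-diameter of $R_T(x)$ as a subset of $\Delta$ has expectation at most $C\sqrt\zeta$.*

*Proof.* Let $\ell(x)$ be the Euclidean diameter of $R_T(x)\subset\mathbb R^d$. It is upper semicontinuous by Lemma A.3, as is the $\ell_1$-diameter. Let $B_\rho$ be the closed ball of radius $\rho$ about the origin. Let $\omega_j$ be the volume of the unit ball in $\mathbb R^j$, with $\omega_0=1$.

Choose a segment joining two points of $R_T(x)$ at distance $\ell(x)$. By connectedness, every hyperplane that crosses this segment orthogonally contains a point of $R_T(x)$. Its intersection with $R_T(x)+B_\rho$ contains a $(d-1)$-dimensional ball of radius $\rho$. Therefore

$$\operatorname{vol}(R_T(x)+B_\rho)\ge\omega_{d-1}\rho^{d-1}\ell(x).$$

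Integrating over $x$ and exchanging the order of integration, we get

$$\omega_{d-1}\rho^{d-1}\int_\Omega\ell(x)\,dx\le\int_{\Omega+B_\rho}\operatorname{vol}U(z)\,dz.\tag{9}$$

The set $\Omega+B_\rho$ lies in the simplex $\{z:z_p\ge-\rho,\ \sum_pz_p\le1+\sqrt d\,\rho\}$. Its volume is thus at most

$$\big(1+(d+\sqrt d)\rho\big)^d\operatorname{vol}\Omega\le e^{2d^2\rho}\operatorname{vol}\Omega.$$

Stirling's bound $\Gamma(y)\le\sqrt{2\pi}\,y^{y-1/2}e^{-y+1/(12y)}$ gives

$$\frac{(2\pi e/d)^{d/2}}{\omega_{d-1}}=\sqrt\pi\,(2e/d)^{d/2}\,\Gamma\big(\tfrac{d+1}2\big)\le\pi\sqrt2\,e^{1/12}<5.$$

Together with (9) and Lemma A.5, these estimates yield $\mathbb E\,\ell\le5e^{1+2d^2\rho}G\rho$.

If $2d^2\rho\le1$, the expected $\ell_1$-diameter is at most

$$2\sqrt d\cdot5e^2G\rho\le105\,dG\sqrt{\eta T\zeta}.$$

Otherwise, the $\ell_1$-diameter is at most $2<4d^2\rho\le6d^{5/2}\sqrt{\eta T\zeta}$. $\square$

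*Proof of Theorem 5.2.* In each part, take the corresponding $\zeta$ from Lemma A.2. Every clean run and every attacked run from $x$ ends in $R_T(x)$. The worst displacement is therefore at most the $\ell_1$-diameter of this set, and Lemma A.6 applies. The minimum in (ii) follows by also using (i). $\square$

### A.2. Proof of Theorem 5.3

Call an interior point $x$ of $\Omega$ *regular* if $A_\gamma$ has the largest number of distinct eigenvalues attained on $\Omega$. This number is the rank of the matrix $(\operatorname{Tr}A_\gamma^{i+j})_{0\le i,j<N}$, whose entries are polynomials in $x$. Regular points therefore form an open set of full measure. A ridge does not change this set. A regular point may still have $\lambda_k=\lambda_{k+1}$.

**Lemma A.7.** *Each regular point has a neighborhood on which the clean step is a smooth map $\Phi$, independent of tie-breaking. On this neighborhood, every attacked step differs from $\Phi$ by $O(\epsilon)$, uniformly over attacks of size at most $\epsilon$.*

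*Proof.* Near a regular point, no eigenvalue can split. The multiplicities are thus constant, the spectral projections are smooth, and distinct eigenvalues are uniformly separated. Let $\Pi$ project onto the eigenspace of $\lambda_k$. Let $\Pi_+$ and $\Pi_-$ project onto the eigenspaces above and below it.

Differentiating $A_\gamma\Pi=\lambda_k\Pi$ in $x_p$ shows that $\Pi(\gamma_pA_p-\gamma_mA_m)\Pi$ is a multiple of $\Pi$. Let $X_p$ be the traceless part of $\Pi A_p\Pi$ on the range of $\Pi$. Then all the matrices $\gamma_pX_p$ are equal. Since also $\sum_p\gamma_p^2X_p=0$, they all vanish. Hence $\Pi A_p\Pi=a_p\Pi$ for smooth scalars $a_p$.

We use the following form of the theorem of Davis & Kahan (1970). Suppose that $Q$ and $Q'$ project onto invariant subspaces of symmetric matrices $A$ and $A'$, and that the eigenvalues on one subspace exceed those on the other by at least $\omega>0$. Then $\|QQ'\|\le\|A-A'\|/\omega$.

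Let $\tilde P$ be an attacked leading projection. By Weyl's inequality, the eigenvalues of $\tilde A_\gamma$ are at least $\lambda_k-\epsilon$ on its range and at most $\lambda_k+\epsilon$ on its kernel. Thus $\Pi_-\tilde P$ and $\Pi_+(I-\tilde P)$ are $O(\epsilon)$, which gives

$$\tilde P=\Pi_++\Pi\tilde P\Pi+O(\epsilon).$$

Taking traces gives $\operatorname{Tr}\Pi\tilde P\Pi=k-\operatorname{Tr}\Pi_++O(\epsilon)$. Consequently,

$$\operatorname{Tr}A_p\tilde P=\operatorname{Tr}A_p\Pi_++a_p(k-\operatorname{Tr}\Pi_+)+O(\epsilon).$$

The case $\epsilon=0$ proves the first claim. The second follows from (5) and (3). $\square$

Define $\Xi(x)=\frac12|x|^2-hf(x)$ on $\Omega$, and set $\Xi=+\infty$ outside $\Omega$. By (2), $\Xi$ is on $\Omega$ a maximum of quadratics with Hessians at least $I-2hL\succeq(1-4\eta)I$. It is therefore strongly convex.

The gradient of its convex conjugate, $\Psi=\nabla\Xi^*$, is a Lipschitz map from $\mathbb R^d$ to $\Omega$. It satisfies $\Psi(z)=x$ exactly when $z\in\partial\Xi(x)$. A clean step is the gradient of a quadratic that attains the maximum at $x$, so

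$$\Psi(x^+)=x.\tag{10}$$

Wherever $\Psi$ is $C^1$, its Jacobian is symmetric and positive semi-definite.

**Lemma A.8.** *For almost every $b$ as in Theorem 5.3, each interior fixed point $x^*$ of $\Psi$ has the following properties. The map $\Psi$ is $C^1$ near $x^*$, and $J=D\Psi(x^*)$ does not have the eigenvalue $1$. If $J$ is invertible, then $x^*$ is regular.*

*Proof.* Let $\Xi^0$ and $\Psi^0$ correspond to $(A_p^0)$. With $\beta=(N-k)b$, the ridge adds $r(x)=\sum_{p=1}^m\beta_p\gamma_p^2$ to the objective. Thus $\partial\Xi=\partial\Xi^0-h\nabla r$. The map

$$\Lambda(z)=z-h\nabla r(\Psi^0(z))$$

therefore satisfies $\Psi\circ\Lambda=\Psi^0$. It is Lipschitz and has the Lipschitz inverse $y\mapsto y+h\nabla r(\Psi(y))$. When $x=\Psi^0(z)$ is interior,

$$\Lambda(z)_p-x_p=2hx_p\big(\Theta_p(z,\beta_m)-\beta_p\big),\qquad\Theta_p(z,\beta_m)=\frac{z_p-x_p+2h\beta_m\gamma_m}{2hx_p}.\tag{11}$$

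The map $\Psi^0$ is semialgebraic, and a semialgebraic map on $\mathbb R^d$ is $C^1$ outside a closed null set (Bochnak et al., 1998). Let $\mathcal Z$ consist of this null set and of the remaining points where $D\Psi^0(z)$ is invertible but $\Psi^0(z)$ is not regular. The inverse function theorem shows that $\mathcal Z$ is null.

Consider $\widehat\Theta(z,\beta_m)=(\Theta(z,\beta_m),\beta_m)$, which is locally Lipschitz from an open subset of $\mathbb R^m$ to $\mathbb R^m$. It sends the points with $z\in\mathcal Z$ to a null set. By Sard's theorem, the critical values of its $C^1$ part are also null. Take $\beta$ outside both sets.

For an interior fixed point $x^*$, put $z=\Lambda^{-1}(x^*)$. Then $\Psi^0(z)=x^*$, and (11) gives $\widehat\Theta(z,\beta_m)=\beta$. Hence $z\notin\mathcal Z$ and $D_z\Theta$ is invertible. The map $\Lambda$ is bi-Lipschitz and $C^1$ near $z$, so $D\Lambda(z)$ is invertible and $\Psi$ is $C^1$ near $x^*$. Differentiating $\Psi\circ\Lambda=\Psi^0$ and (11) gives

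$$J\,D\Lambda=D\Psi^0,\qquad(I-J)\,D\Lambda=2h\operatorname{diag}(x^*)\,D_z\Theta.$$

The second identity shows that $I-J$ is invertible. If $J$ is invertible, the first identity and $z\notin\mathcal Z$ show that $x^*$ is regular. $\square$

*Proof of Theorem 5.3.* Fix $b$ as in Lemma A.8. The interior fixed points of $\Psi$ are then isolated, and hence countable.

**1) Every clean run converges.** By (6) and $h\|L\|\le2\eta$,

$$f(x_{t+1})\le f(x_t)-h(1-2\eta)|g_t|^2.$$

Thus $g_t\to0$. At any limit point, compactness gives a projection $P$ for which all the products $\gamma_p\tau_p(P)$ are equal. Since $\tau_p(P)\ge\beta_p>0$, that limit point is interior. By (10), it is fixed by $\Psi$. A bounded sequence with vanishing steps has a connected set of limit points. The run therefore converges to a single interior fixed point $x^*$.

**2) Almost every run has $J\succ I$ at its limit.** Suppose that $J$ has an eigenvalue below $1$, and put $Q(a)=a^\top(I-J^2)a$. For some $\theta>0$,

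$$Q(a)-Q(Ja)=|(I-J^2)a|^2\ge2\theta|a|^2.$$

Because $\Psi$ is $C^1$, there is a closed ball $B$ about $x^*$ on which

$$Q(y-y')-Q(\Psi(y)-\Psi(y'))\ge\theta|y-y'|^2\ge\theta\,Q(y-y').$$

Let $W$ be the compact set of initial terms of infinite sequences in $B$ that satisfy $y_t=\Psi(y_{t+1})$. If two such sequences had $Q(y_0-y_0')>0$, the last display would force $Q(y_t-y_t')\to\infty$. This is impossible in $B$. Hence $W$ meets each line parallel to the chosen eigenvector at most once, and $W$ is null by Fubini's theorem.

By (10), every run converging to $x^*$ starts in $\bigcup_t\Psi^t(W)$. This set is null because $\Psi$ is Lipschitz. There are countably many fixed points, so the claim follows. For the same reason, almost every run visits only regular points.

**3) Such runs are stable for all time.** Take a run that visits only regular points and has $J\succ I$ at its limit. By Lemma A.8, $x^*$ is regular. The smooth step $\Phi$ fixes $x^*$, and (10) gives $D\Phi(x^*)=J^{-1}$. So $\Phi$ contracts by a factor $q<1$ on a ball $B(x^*,r_0)$ on which Lemma A.7 holds.

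The clean run stays in $B(x^*,r_0/2)$ from some time $T_0$ on. Applying Lemma A.7 at its first $T_0$ points gives $|x_t-\tilde x_t|\le C_1\epsilon$ for $t\le T_0$ and all small $\epsilon$. Afterwards, as long as $\tilde x_t\in B(x^*,r_0)$,

$$|x_{t+1}-\tilde x_{t+1}|\le q\,|x_t-\tilde x_t|+C_2\epsilon.$$

By induction, there is $\epsilon_0>0$ such that, for $\epsilon\le\epsilon_0$ and every $t$,

$$|x_t-\tilde x_t|\le\max\{C_1,\ C_2/(1-q)\}\,\epsilon<r_0/2.$$

For $\epsilon>\epsilon_0$, we use $D_T\le2\le2\epsilon/\epsilon_0$. $\square$

### A.3. Proof of Theorem 5.4

*Proof.* Put $e_t=\|\gamma^{(t)}-\tilde\gamma^{(t)}\|_1$. By (5) and the trace bound, the two fused kernels at step $t$ differ by at most $\epsilon+2e_t$ in the norm $\|\cdot\|_{(2k)}$. Lemma A.1, (5) and $c\le1/2$ then give

$$\|\tau-\tilde\tau\|_\infty\le\frac{\epsilon+2e_t}{c}+2\epsilon\le\frac{2(\epsilon+e_t)}{c}.$$

The matrix $M(\tau)$ is nonexpansive in $\ell_1$. Each column of $M(\tau)-M(\tilde\tau)$ has $\ell_1$-norm at most $4\eta\|\tau-\tilde\tau\|_\infty$. Therefore

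$$e_{t+1}+\epsilon\le(1+8\eta/c)(e_t+\epsilon).$$

Since $e_0=0$, the theorem follows. $\square$

### A.4. Proof of Theorem 5.5

For $m=2$, put $y=\gamma_1-\gamma_2\in[-1,1]$ and $w=\gamma_1^2+\gamma_2^2=(1+y^2)/2$. The $\ell_1$-distance between two weight vectors is $|y-y'|$. Where $f$ is smooth, the step is

$$\Phi(y)=y-4\eta f'(y).$$

Since $f$ is a minimum of quadratics in $y$ with second derivative at most $1$, we have $\Phi'\ge1-4\eta$ for smooth $f$.

Parts (a) and (c) use one family of kernels. For $v_1,\dots,v_k\in[-1,1]$ and $0<\theta\le1$, define

$$B(v)=\frac1{8k}\bigoplus_{j=1}^k\begin{pmatrix}4+(v-v_j)&\theta\\\theta&4-(v-v_j)\end{pmatrix},\qquad A_1=B(1),\quad A_2=B(-1).$$

These kernels are normalized, and $A_\gamma=wB(v)$ with $v=y/w$. The $j$-th block has eigenvalues

$$\frac{w}{8k}\Big(4\pm\sqrt{(v-v_j)^2+\theta^2}\Big).$$

The eigengap is thus at least $\theta/(8k)$. Moreover $f=w\phi(v)$, where

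$$\phi(v)=\frac12-\frac1{8k}\sum_j\sqrt{(v-v_j)^2+\theta^2},\qquad f'(y)=y\,\phi(v)+\frac{1-y^2}{1+y^2}\,\phi'(v).\tag{12}$$

Increasing one $v_j$ by $4k\epsilon$, while keeping it in $[-1,1]$, is an attack of size $\epsilon$.

*Proof of (a).* Take $k$ as in the statement, $\theta=1/k$ and $v_j=(j-1)/k$. The gap is at least $1/(8k^2)\ge c$, and $4k\epsilon\le1/k$.

Suppose that $y_0\in[0,1/2]$, which has probability $1/4$. The attacker picks $j$ with $0\le v(y_0)-v_j\le1/k$ and increases $v_j$ by $4k\epsilon$. With $\psi(u)=u/\sqrt{1+u^2}$,

$$|\tilde\phi-\phi|\le\frac\epsilon2,\qquad\tilde\phi'-\phi'=\frac{\psi\big(k(v-v_j)\big)-\psi\big(k(v-v_j)-4k^2\epsilon\big)}{8k}\ge0.$$

At $y_0$, both arguments of $\psi$ lie in $[-1,1]$, where $\psi'\ge2^{-3/2}$. So $\tilde\phi'-\phi'\ge k\epsilon/6$ at that point. By (12), $\tilde f'-f'\ge-\epsilon/2$ everywhere, and

$$\tilde f'(y_0)-f'(y_0)\ge k\epsilon/10-\epsilon/2.$$

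Put $e_t=y_t-\tilde y_t$. Then $e_1\ge\frac25\eta k\epsilon-2\eta\epsilon$. Whenever $e_t\ge0$, we also have $e_{t+1}\ge(1-4\eta)e_t-2\eta\epsilon$. For small $c$ and $\epsilon$, we have $k\ge\frac{5}{2\eta}(1-4\eta)^{-T}$. Induction then gives, for $1\le t\le T$,

$$e_t\ge\tfrac25\eta k\epsilon(1-4\eta)^{t-1}-\tfrac\epsilon2\ge\tfrac15\eta k\epsilon(1-4\eta)^{t-1}.$$

Finally, $k\epsilon\ge\frac16\min\{\sqrt\epsilon,\epsilon/\sqrt c\}$. Multiplying by the probability $1/4$ proves (a). $\square$

*Proof of (b).* Take $A_1=\operatorname{diag}(1/4,0)$ and $A_2=\operatorname{diag}(1/4,1/2)$. Then

$$f=\min\{w/4,\ (w-y)/4\}.$$

The step is $y^+=(1-\eta)y$ on the first branch and $y^+=y+\eta(1-y)$ on the second. A clean run with $y_0<0$ stays negative.

For $\epsilon\le1/4$, adding $\operatorname{diag}(\pm\epsilon,0)$ to both kernels is an attack of size $\epsilon$. It changes the first branch to $(1/4\pm\epsilon)w$ and leaves the second unchanged. From $y_0=0$, the minus sign gives $\tilde y_T=0$, and the plus sign gives $\tilde y_T=1-(1-\eta)^T\ge\eta$. One of these is at distance at least $\eta/2$ from the clean output. Since $D_T$ is nondecreasing in $\epsilon$, the first claim follows.

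Now take the plus sign and $\epsilon=(1-\eta)^n$. The second branch is strictly smaller whenever $y>-2\epsilon$, so the first is used only for $y<0$. On either branch, $\tilde y_{t+1}\ge(1-\eta)\tilde y_t$. Hence $\tilde y_n\ge-\epsilon$, and only the second branch is used from then on. It follows that

$$1-\tilde y_{2n}=\epsilon(1-\tilde y_n)\le\epsilon(1+\epsilon)\le5/16.$$

For $y_0<0$, the clean output is negative, so the displacement is at least $11/16>2/3$. $\square$

*Proof of (c).* In the family above, take $k=1$, $v_1=0$ and $\theta=8c\le1/4$. The clean run from $y_0=0$ stays at $0$. The attacker sets $v_1=4\epsilon$, for which $\|\mathbf N_p\|=\epsilon$. By (12), the attacked step is smooth in $(y,\epsilon)$ and satisfies

$$y^+=(1+\eta a)y-\frac{2\eta\epsilon}{\theta}+O(y^2+\epsilon^2),\qquad a=\frac1\theta-2+\frac\theta2\in\Big[\frac1{2\theta},\frac1\theta\Big].$$

For fixed $T$, we conclude that

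$$\lim_{\epsilon\to0}\frac{|\tilde y_T|}{\epsilon}=\frac{2}{\theta a}\big((1+\eta a)^T-1\big)\ge2\Big(\big(1+\tfrac{\eta}{16c}\big)^T-1\Big).\qquad\square$$
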